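# The Effective State Space of Optimal Stopping Problems: Limits of Nonexpansive Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuation value methods are efficient because they shrink the state space. This paper asks how far it can be shrunk. For an arbitrary stationary Markov state process and bounded rewards, we study the least number of parameters with which a method can approximate continuation values in mean square. The method may be nonlinear and randomized, but it must be nonexpansive in the supremum norm. Up to a rescaling of the tolerance $\varepsilon$ and a factor of order $\varepsilon^{-2}$, this number is the least mass of a measure that dominates an approximation of the transition kernel, and a random grid attains it. It is polynomial in the dimension at every fixed tolerance if and only if the model is approximately continuation decomposable with polynomially many effective states. At small tolerances, its exponential growth rate is the mutual information between consecutive states in two classes of models: Gaussian autoregressions with canonical correlations bounded away from one, and finite recursive systems satisfying a concentration condition. In the second class, the exponent of the gain from using continuation values instead of values is the entropy rate.

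*Keywords:* Continuation values, optimal stopping, curse of dimensionality, mutual information

## 1. Introduction

A worker with a job offer, a firm considering exit and the holder of an option each compare a reward available now with the value of waiting (see, e.g., McCall (1970), Jovanovic (1982) and Dixit and Pindyck (1994)). Computing that value becomes expensive as state variables are added. Ma and Stachurski (2017) show that the cost can fall sharply if one iterates on continuation values, using what they call the Jovanovic operator. Their condition, *continuation decomposability*, requires the state to split as $(X,Y)$, with the future independent of $X$ given $Y$. The recursion then runs on $Y$ alone. Ma and Stachurski (2021) extend the idea to general dynamic programs.

This condition is only sufficient. It gives no reduction when every state variable has some persistence, however small. It also leaves open whether another recursion, perhaps a nonlinear one, has a much smaller state. We therefore do not know how small the effective state space of a given model can be made, or how much continuation values can save.

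We answer these questions for *stable* methods, meaning those whose approximation step is nonexpansive in the supremum norm. This is the standard condition under which fitted iteration inherits contractivity (Gordon (1995), Stachurski (2008)). It holds for state aggregation, multilinear interpolation, kernel averaging, Markov chain approximation and self-normalized random grids. We also admit nonlinear parametric families and randomized fitting rules, provided that the resulting map is stable. Rewards are bounded, and error is measured in mean square under a stationary distribution.

The main result (theorem 3.1) characterizes the least number of parameters of a stable method, for every transition kernel. In particular, a stable method with $n$ parameters and error $\varepsilon$ in the expectation step can always be replaced by a weighted average over at most $1+n/\varepsilon^2$ random points, with error $28\varepsilon$. The constants do not depend on the model or its dimension.

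Second, we obtain a converse to the reduction of Ma and Stachurski (2017). If any stable method succeeds with $n$ parameters, then the model is close to a continuation decomposable one in which the number of values of $Y$ is, at fixed tolerance, polynomial in $n$ (theorem 3.2).

Third, we evaluate the characterization in high dimensions and at small tolerances. For finite recursive systems satisfying a concentration condition, continuation values need $e^{I(Z_0;Z_1)}$ parameters and values need $e^{H(Z_0)}$, to first order in the exponent (theorem 4.2). Here $I$ is mutual information and $H$ is entropy. The ratio can be exponentially large when no variable is transitory. The first formula also holds for Gaussian vector autoregressions with canonical correlations bounded away from one (theorem 5.1).

Our upper bounds use known methods: the random grids of Rust (1997) and the stochastic mesh of Broadie and Glasserman (2004) (see also Belomestny et al. (2020)). The link between sample size and information is familiar from Han and Verdú (1993) and Chatterjee and Diaconis (2018). The contribution lies in the matching lower bound. Chow and Tsitsiklis (1989) give lower bounds for the worst kernel in a class, and Bray (2022) shows that Rust's assumptions force almost all state variables to behave like noise. Our bound applies to each kernel separately and to every stable method. Beck et al. (2023), Belomestny (2026) and Chen and Goldberg (2026) study the different task of estimating the value at a single state.

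The proof is related to work on Lipschitz maps between Banach spaces. Cohen et al. (2022) introduce stable nonlinear widths and determine their order in Hilbert space. Johnson et al. (2009) linearize exact Lipschitz factorizations by averaging derivatives, and we borrow that idea. When the given map is only approximately linear, general smoothing arguments incur losses that depend on dimension (compare Giladi et al. (2012)). We avoid them by averaging over a truncated Gaussian field built from a dual certificate, as in standard proofs of Grothendieck's inequality (see Pisier (2012)).

Two limits should be noted. The lower bounds count parameters, not running time. They also require stability: least squares projection, as in Tsitsiklis and Van Roy (1999), is not stable and can be exponentially smaller. Section 5.3 shows by example that such savings force a Lipschitz constant that grows with the dimension.

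Section 2 gives definitions and section 3 the general results. Section 4 compares the Bellman and Jovanovic approaches, and section 5 treats examples. The two appendices contain the remaining proofs.

## 2. Set Up

### 2.1. Preliminaries

Let $\mathsf Z$ be a Polish space and $P$ a stochastic kernel on $\mathsf Z$ with stationary distribution $\pi$. The pair $(Z_0,Z_1)$ has law $\pi(dz)P(z,dz')$. We write $Pf(z)=\int f(z')P(z,dz')$ and denote the identity kernel by $\mathrm{Id}$. Results stated for $P$ also apply to $\mathrm{Id}$.

Let $b\mathsf Z$ be the bounded Borel functions, with supremum norm $\|\cdot\|_\infty$ and closed unit ball $\mathbb B$. The norm of $L_p(\pi)$ is $\|\cdot\|_p$. By stationarity and Jensen's inequality, $\|Pf\|_2\le\|f\|_2$. For a linear operator $A$, put
$$\|A\|:=\sup_{f\in\mathbb B}\|Af\|_2 .$$
Let $\chi(x):=(-1)\vee(x\wedge1)$, applied pointwise to vectors and functions. Logarithms are natural.

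### 2.2. Optimal Stopping

Fix $\beta\in(0,1)$, a bounded terminal reward $r$ and a bounded flow reward $c$. Subtracting $\sum_{t\ge0}\beta^tP^tc$ from terminal rewards, values and continuation values reduces the problem to one with $c=0$. After scaling, we therefore take $c=0$ and $r\in\mathbb B$. The Bellman and Jovanovic operators are
$$Tv=r\vee\beta Pv\qquad\text{and}\qquad Q\psi=\beta P(r\vee\psi).$$
Their unique bounded fixed points are the value function $v_r^*\in\mathbb B$ and the continuation value function $\psi_r^*=\beta Pv_r^*$. Define the *solution maps*
$$V(r):=v_r^*\qquad\text{and}\qquad\Psi(r):=\psi_r^*/\beta .$$
Both are nonexpansive in the supremum norm.

Mean square error has a direct economic meaning. Suppose that an agent with state drawn from $\pi$ receives a single independent offer, uniform on $[-1,1]$, in exchange for her continuation value. Using the reservation value $\psi\in\mathbb B$ instead of $\psi_r^*$ costs her $\|\psi-\psi_r^*\|_2^2/4$ in expectation.

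### 2.3. Approximation Schemes

A map $F\colon\mathbb B\to b\mathsf Z$ *has $n$ parameters* if $F=G\circ\theta$, where $\theta\colon\mathbb B\to\Theta\subset\mathbb R^n$ and $G\colon\Theta\to b\mathsf Z$, and at least one of the following holds:

(a) $\theta$ is continuous with respect to $\|\cdot\|_\infty$;

(b) $G$ is locally Lipschitz as a map into $L_1(\pi)$.

Some such condition is needed to prevent many numbers from being packed into one. Under (a) the parametric family is unrestricted, and under (b) the fitting rule is.

A *scheme of size $n\ge1$* is a random map $F$ such that every realization has $n$ parameters and, for each $f$, $Ff(z)$ is jointly measurable in $z$ and the random outcome. It is *$\Lambda$-Lipschitz* if every realization satisfies $\|Ff-Fg\|_\infty\le\Lambda\|f-g\|_\infty$. It is *stable* if this holds with $\Lambda=1$. Its *error* for a target $\Gamma\colon\mathbb B\to b\mathsf Z$ is
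$$\sup_{f\in\mathbb B}\big(\mathbb E\|Ff-\Gamma f\|_2^2\big)^{1/2}.$$
The *effective size* $N_\varepsilon(\Gamma)$ is the least size of a stable scheme with error at most $\varepsilon$, or $\infty$ if there is none.

Replacing $P$ by $F$ in $T$ or $Q$ yields a recursion whose state is the parameter vector. Thus $N_\varepsilon(P)$ measures the smallest state space for a stable, approximate version of the factorization in Ma and Stachurski (2017). The numbers $N_\varepsilon(\Psi)$ and $N_\varepsilon(V)$ cover all stable ways of passing from rewards to solutions, recursive or not.

The simplest stable schemes are *grid schemes*,
$$Ff(z)=\sum_{j=1}^nw_j(z)f(\zeta_j),\qquad w_j\ge0,\quad\sum_jw_j\le1,$$
where the random nodes and measurable weights do not depend on $f$.

**Proposition 2.1.** *Let $\varepsilon>0$ and $\varepsilon':=2\varepsilon/(1-\beta)$.*

1. *$N_{\varepsilon'}(P)\le N_\varepsilon(\Psi)\le N_\varepsilon(P)$ and $N_{\varepsilon'}(\mathrm{Id})\le N_\varepsilon(V)\le N_\varepsilon(\mathrm{Id})$.*
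2. *Let $F_1,F_2,\dots$ be independent copies of a grid scheme with error at most $\varepsilon$ for $P$. If $\psi_0=0$ and $\psi_t=\beta F_t(r\vee\psi_{t-1})$, then*
$$\big(\mathbb E\|\psi_t-\psi_r^*\|_2^2\big)^{1/2}\le\beta^{t+1}+\frac{\beta\varepsilon}{1-\beta}.$$

*Proof.* The upper bounds in (1) follow by composing a scheme with the nonexpansive map $V$. For the lower bounds, put $a=(1+\beta)/2$ and $b=(1-\beta)/2$. If $f\in\mathbb B$, then $r=a+bf$ takes values in $[\beta,1]$, so $Tr=r$. Hence $V(r)=a+bf$ and $\Psi(r)=a+bPf$. A stable scheme $F$ for $V$ or $\Psi$ therefore gives the stable scheme $f\mapsto(F(a+bf)-a)/b$ for $\mathrm{Id}$ or $P$, with the error divided by $b$.

In (2), call the left side $e_t$. Conditioning on $\psi_{t-1}$ and using $\|Pf\|_2\le\|f\|_2$ gives $e_t\le\beta\varepsilon+\beta e_{t-1}$, while $e_0\le\beta$. $\square$

It therefore suffices to study effective sizes of kernels.

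## 3. The Size of the Effective State Space

### 3.1. General Theory

Call a nonnegative kernel $K$ *dominated* by a finite measure $\nu$ if
$$K(z,dz')=\varphi(z,z')\,\nu(dz')\quad\text{for some measurable }\varphi\colon\mathsf Z^2\to[0,1].\tag{1}$$
The *domination number* of $P$ is
$$D_\varepsilon(P):=\inf\{\nu(\mathsf Z):\ \|P-K\|\le\varepsilon\text{ for some $K$ dominated by }\nu\}.$$
On a finite state space, this is the value of a convex program: minimize $\sum_{z'}\max_zK(z,z')$ subject to $K\ge0$ and $\|P-K\|\le\varepsilon$. Its logarithm is a smoothed version of the maximal leakage of Issa et al. (2020).

Two known sources of tractability are special cases. If the model is continuation decomposable and $Y$ takes $M$ values, then $P$ is dominated by the sum of its $M$ possible transition laws, so $D_0(P)\le M$. If, as in Rust (1997), $P$ has a density bounded by $M$ with respect to a probability measure, then again $D_0(P)\le M$.

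**Theorem 3.1.** *For every kernel $P$ with stationary distribution $\pi$ and every $\varepsilon\in(0,1)$,*
$$\tfrac23\,D_{7\varepsilon}(P)\ \le\ N_\varepsilon(P)\ \le\ 1+\frac{32}{\varepsilon^2}\,D_{\varepsilon/4}(P).\tag{2}$$
*When finite, the upper bound is achieved by a grid scheme. In addition, if an order preserving, $\Lambda$-Lipschitz scheme of size $n$ has error at most $\varepsilon$ for $P$, then $n\Lambda\ge\frac23D_{7\varepsilon}(P)$.*

Using the lower bound at $\varepsilon$ and the upper bound at $28\varepsilon$ gives the replacement result stated in the introduction.

The lower bound is proved in appendix B, along the following lines. Each Jacobian of a stable map with $n$ parameters has rank at most $n$, and is therefore dominated in absolute value by a measure of mass $n$. Unlike low rank, domination survives averaging. No individual Jacobian need resemble $P$, but lemma A.2 produces an average that does.

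### 3.2. Necessity of Continuation Decomposability

Let $y$ be a Borel function on $\mathsf Z$ with finitely many values, each of positive probability, and set
$$P_yf(z):=\mathbb E[f(Z_1)\mid y(Z_0)=y(z)].$$
The kernel $P_y$ is continuation decomposable, with effective state $Y=y(Z)$.

**Theorem 3.2.** *If $\varepsilon\in(0,1)$ and $N_\varepsilon(P)\le n$, then there is such a function $y$ with at most*
$$(3n)^{\varepsilon^{-2}\log(2/\varepsilon)}$$
*values and $\|P-P_y\|\le16\varepsilon$. For every $r\in\mathbb B$, the continuation values under $P$ and $P_y$ differ by at most $16\beta\varepsilon/(1-\beta)$ in $L_2(\pi)$.*

Since $P_y$ is itself a stable scheme, with one parameter for each value of $y$, theorems 3.1 and 3.2 have the following consequence.

**Corollary 3.1.** *For a sequence of kernels $P^{(d)}$ with stationary distributions, the following statements are equivalent. In each, the polynomial may depend on $\varepsilon$.*

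1. *For every $\varepsilon>0$, $N_\varepsilon(P^{(d)})$ is bounded by a polynomial in $d$.*
2. *For every $\varepsilon>0$, $D_\varepsilon(P^{(d)})$ is bounded by a polynomial in $d$.*
3. *For every $\varepsilon>0$, there are functions $y_d$ with polynomially many values such that $\|P^{(d)}-P^{(d)}_{y_d}\|\le\varepsilon$.*

In this approximate sense, bounded densities and continuation decomposability are the same condition. A stable method cannot escape the curse of dimensionality without it.

## 4. Information and Relative Efficiency

### 4.1. Two General Bounds

Suppose that $(Z_0,Z_1)$ has density $p$ with respect to $\pi\otimes\pi$. Let $I$ and $\sigma^2$ be the mean and variance of $\log p(Z_0,Z_1)$, both assumed finite. Thus $I=I(Z_0;Z_1)$ is the mutual information between consecutive states.

Draw $n$ independent copies $(\zeta_j^0,\zeta_j)$ of $(Z_0,Z_1)$ and set
$$\hat Kf(z):=\sum_{j=1}^n\frac{p(z,\zeta_j)}{\sum_{i=1}^np(\zeta_i^0,\zeta_j)}\,f(\zeta_j),\qquad Ff:=\frac{\hat Kf}{1\vee\hat K1}.\tag{3}$$
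These are the weights of Broadie and Glasserman (2004), with their sum capped at one. They are unchanged if $p$ is replaced by a transition density with respect to another reference measure. Hence (3) uses only stationary draws and the transition density, and no decomposition of the state has to be known.

**Proposition 4.1.** *Let $\varepsilon\in(0,1)$. The grid scheme (3) has error at most $\varepsilon$ for $P$ whenever $n\ge256\,\varepsilon^{-4}e^{I+6\sigma/\varepsilon}$. Consequently,*
$$\log N_\varepsilon(P)\le I+6\sigma/\varepsilon+\log(257/\varepsilon^4).\tag{4}$$

Explicit lower bounds come from theorem 3.1 and the next result, which does not require a density.

**Lemma 4.1.** *Let $u(z,z')=\sum_lg_l(z)f_l(z')$ be a finite sum with $\sum_l\|g_l\|_2\|f_l\|_\infty\le B$. Suppose that $\int e^{u(z,z')}\pi(dz)\le1$ for all $z'$. If $\delta:=7\varepsilon\le1/2$, then*
$$\log N_\varepsilon(P)\ge\mathbb E\,u(Z_0,Z_1)-4\delta B-\log3 .$$

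*Proof.* Let $K$ be dominated by $\nu$, with $\|P-K\|\le\delta$. The measure $\gamma(dz,dz')=\pi(dz)K(z,dz')$ has mass $m\ge1-\delta\ge1/2$. Put $\bar u=\mathbb Eu(Z_0,Z_1)$, so that $|\bar u|\le B$. Comparing $K$ with $P$ term by term gives $\int(u-\bar u)\,d\gamma\ge-2\delta B$. Since $\gamma\le\pi\otimes\nu$, Jensen's inequality yields
$$\nu(\mathsf Z)e^{-\bar u}\ge\int e^{u-\bar u}d\gamma\ge m\,e^{-2\delta B/m}\ge\tfrac12e^{-4\delta B}.$$
Take the infimum over $\nu$ and apply (2). $\square$

### 4.2. Finite Space

Let $\mathsf Z=\{1,\dots,k\}^d$. We call $P$ a *recursive system of order $s$* if
$$P(z,z')=\prod_{i=1}^dp_i\big(z_i'\mid z,\,z'_{\mathrm{pa}(i)}\big),$$
where each $p_i$ is a conditional probability and $\mathrm{pa}(i)\subset\{1,\dots,i-1\}$ has at most $s$ elements. Each variable may depend in any way on the whole of the previous state and on $s$ contemporaneous variables. Zero probabilities are allowed.

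**Theorem 4.1.** *There is a constant $C$, depending only on $k$ and $s$, such that for every recursive system of order $s$ and every $\varepsilon\in(0,1/14]$,*
$$I-Cd\,\varepsilon\log(1/\varepsilon)-\log3\ \le\ \log N_\varepsilon(P)\ \le\ I+6\sigma/\varepsilon+\log(257/\varepsilon^4).$$

### 4.3. The Gain from Continuation Values

For quantities indexed by $\varepsilon$ and $d$, write $a\simeq b$ if
$$\lim_{\varepsilon\to0}\ \limsup_{d\to\infty}\ |a-b|/d=0 .$$
Let $\sigma_0^2$ be the variance of $\log\pi(Z_0)$.

**Theorem 4.2.** *Fix $\beta$, $k$ and $s$, and consider a sequence of recursive systems of order $s$, indexed by $d$, with $\sigma=o(d)$ and $\sigma_0=o(d)$. Then*
$$\log N_\varepsilon(\Psi)\simeq I(Z_0;Z_1),\qquad\log N_\varepsilon(V)\simeq H(Z_0),\qquad\log\frac{N_\varepsilon(V)}{N_\varepsilon(\Psi)}\simeq H(Z_1\mid Z_0).$$

*Proof.* The first claim follows from proposition 2.1 and theorem 4.1. The identity kernel is a recursive system of order zero, for which $I$ and $\sigma$ equal $H(Z_0)$ and $\sigma_0$. This gives the second claim. By stationarity, $H(Z_0)-I(Z_0;Z_1)=H(Z_1\mid Z_0)$, which gives the third. $\square$

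Section 5.2 verifies the concentration assumption for weakly interacting systems. By propositions 2.1 and 4.1, Jovanovic iteration with the weights (3) attains the optimal exponent.

To compare with Ma and Stachurski (2017), suppose that $Z=(X,Y)$ is continuation decomposable. Then
$$H(Z_1\mid Z_0)=H(Z_0\mid Z_1)=H(X_0\mid Y_0)+H(Y_0\mid Z_1).$$
When $X_0$ is uniform and independent of $Y_0$, the exponential of the first term is the number of grid points for $X$. This is the saving in their finite space comparison. The second term is a further saving, available whenever next period's state does not reveal $Y_0$. To first order in the exponent, stable methods can save no more.

## 5. Applications

### 5.1. Vector Autoregressions

Wages, prices and productivity are often modeled as functions of a Gaussian vector autoregression
$$Z_{t+1}=AZ_t+W_{t+1},\qquad\{W_t\}\overset{\text{IID}}{\sim}N(0,\Sigma),$$
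on $\mathbb R^d$. Let $\Sigma$ be nonsingular, let $A$ have spectral radius below one, and let $\Sigma_\infty$ be the stationary covariance. If $\rho_1,\dots,\rho_d\in[0,1)$ are the canonical correlations of $Z_0$ and $Z_1$, then
$$e^I=\prod_i(1-\rho_i^2)^{-1/2}=\Big(\frac{\det\Sigma_\infty}{\det\Sigma}\Big)^{1/2}.$$

**Theorem 5.1.** *Let $S:=\sum_i\rho_i/(1-\rho_i^2)$. There is an absolute constant $C$ such that, for $\varepsilon\in(0,1/14]$,*
$$I-CS\,\varepsilon\log(1/\varepsilon)-\log3\ \le\ \log N_\varepsilon(P)\ \le\ I+\frac6\varepsilon\Big(\sum_i\rho_i^2\Big)^{1/2}+\log\frac{257}{\varepsilon^4}.$$
*In particular, $\log N_\varepsilon(\Psi)\simeq I$ if $\beta$ is fixed and the $\rho_i$ are bounded away from one.*

Transitory directions have $\rho_i=0$ and drop out of both bounds. In the limit, a direction with correlation $0.5$, $0.9$ or $0.99$ multiplies the effective size by about $1.15$, $2.29$ or $7.09$, respectively.

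### 5.2. Interacting Markets

Consider a firm timing its entry while tracking $d$ markets that influence one another. Let $P$ be a recursive system of order zero with $p_i\ge e^{-b}$. Suppose that, for some $\alpha<1$,
$$\sum_i\mathrm{TV}\big(p_i(\cdot\mid z),\,p_i(\cdot\mid\hat z)\big)\le\alpha$$
whenever $z$ and $\hat z$ differ in one coordinate. Here TV is half the $\ell_1$ distance. This is a Dobrushin condition, and it places no other restriction on the pattern of interactions.

**Lemma 5.1.** *Under these conditions, $\sigma\vee\sigma_0\le2b\sqrt{d/(1-\alpha^2)}$.*

Theorem 4.2 therefore applies when $b$ and $\alpha$ are fixed. For example, take $d$ independent symmetric two-state markets with autocorrelation $1/2$. No variable is transitory. Nevertheless, in the sense of theorem 4.2, the effective size grows by a factor of $2$ per market for values and about $1.14$ per market for continuation values.

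### 5.3. Basket Options

The last example shows that simple payoffs already force exponential size, and it isolates the role of stability. Let $\mathsf Z=\{-1,1\}^d$, with $\pi$ uniform. The coordinates are independent symmetric chains with autocorrelation $\rho\in(0,1)$. Consider the spreads on baskets
$$f(z)=\tfrac13\big(t+\chi(a\cdot z)\big),\qquad|t|\le1,\ a\in\mathbb R^d.\tag{5}$$

**Proposition 5.1.** *In this model, the following statements hold.*

1. *If a $\Lambda$-Lipschitz scheme of size $n$ satisfies $(\mathbb E\|Ff-Pf\|_2^2)^{1/2}\le\rho/9$ for all payoffs (5), then*
$$n\ge\frac{\rho}{12\Lambda}\exp\Big(\frac{\rho^2d}{72\Lambda^2}\Big).$$
2. *For $\varepsilon\in(0,1)$, there is a linear scheme, not required to be stable, with error at most $\varepsilon$ for $P$ and size at most $(d+1)^{\log(1/\varepsilon)/\log(1/\rho)}$.*

Polynomial size is thus possible, but for fixed $\rho$ and error at most $\rho/9$ it requires $\Lambda$ of order at least $\sqrt{d/\log d}$. Part (2) is standard spectral truncation. For linear operators, bounds of the type in part (1) go back to Figiel et al. (1988).

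## Appendix A: Some Lemmas

In this appendix, $\mathcal A$ and $\mathcal B$ are finite sets, $P$ is a stochastic $\mathcal A\times\mathcal B$ matrix, and $\pi$ is a strictly positive probability on $\mathcal A$. The inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$ are those of $L_2(\pi)$. The terminology of section 2.3 is applied to maps $\Phi\colon[-1,1]^{\mathcal B}\to\mathbb R^{\mathcal A}$. For a matrix $J$, define the norm
$$\|J\|_*:=\sum_b\max_a|J(a,b)|.$$

**Lemma A.1.** *Let $\Phi$ have $n$ parameters and be $\Lambda$-Lipschitz. At any interior point $x$ of differentiability, its Jacobian $J$ satisfies $\sum_b|J(a,b)|\le\Lambda$ for all $a$, and $\|J\|_*\le n\Lambda$.*

*Proof.* The first claim is the Lipschitz bound for $J$. We next show that $J$ has rank at most $n$. If not, there are matrices $C_1,C_2$ such that $C_1JC_2$ is the identity on $\mathbb R^{n+1}$. The continuous map
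$$\phi(h):=C_1\big(\Phi(x+C_2h)-\Phi(x)\big)$$
then satisfies $|\phi(h)-h|\le|h|/2$ on some Euclidean ball $|h|\le\delta$.

Under condition (a), the Borsuk–Ulam theorem gives $h$ with $|h|=\delta$ and $\theta(x+C_2h)=\theta(x-C_2h)$. Then $\phi(h)=\phi(-h)$, although $|\phi(h)-\phi(-h)|\ge\delta$.

Under condition (b), the range of $\phi$ lies in a locally Lipschitz image of a subset of $\mathbb R^n$, and so is Lebesgue null in $\mathbb R^{n+1}$. But for $|v|\le\delta/2$, the map $h\mapsto v+h-\phi(h)$ sends the ball into itself. By Brouwer's theorem, $v$ is in the range of $\phi$. Both cases are contradictory.

Let $q\le n$ be the rank of $J$. The case $q=0$ is trivial. Otherwise, as in Auerbach's lemma, choose rows $a_1,\dots,a_q$ whose determinant, in fixed coordinates on the row space, has the largest absolute value. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $\max_a|J(a,b)|\le\sum_i|J(a_i,b)|$. Summing over $b$ gives $\|J\|_*\le q\Lambda$. $\square$

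Let $\kappa>2/3$ be the probability that a standard normal variable lies in $(-1,1)$.

**Lemma A.2.** *For $l=1,\dots,m$, let $f_l\in\{-1,1\}^{\mathcal B}$ and $\|g_l\|_2\le1$, and let $\lambda_l\ge0$ sum to one. Let $\Phi$ be a $\Lambda$-Lipschitz scheme of size $n$ such that $\mathbb E\|\Phi(x)-Px\|_2^2\le\varepsilon^2$ for all $x$ in*
$$\mathcal X:=\Big\{\tfrac13\Big(t1+\chi\Big(\sum_la_lf_l\Big)\Big):\ |t|\le1,\ a\in\mathbb R^m\Big\}.$$
*Then there are nonnegative matrices $A^+$ and $A^-$ such that*

1. *$A^++A^-$ has row sums at most $\Lambda$, and $\|A^++A^-\|_*\le n\Lambda$;*
2. *$\big|\sum_l\lambda_l\langle g_l,(A^+-A^--\kappa P)f_l\rangle\big|\le3\varepsilon$;*
3. *$A^-=0$ if $\Phi$ is order preserving, and $\|A^-1\|_2\le3\varepsilon/2$ if $\Lambda=1$.*

*Proof.* **Step 1.** We first smooth $\Phi$. Fix $\eta\in(0,1/3)$ and let $W$ be uniform on $[-1,1]^{\mathcal B}$, independent of $\Phi$. On a neighborhood of $[-2/3,2/3]^{\mathcal B}$, define
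$$\Delta(x):=\mathbb E\,\Phi(x+\eta W)-Px .$$
By Rademacher's theorem, the Jacobian $J$ of each realization of $\Phi$ exists almost everywhere. It is uniformly bounded and, as a limit of difference quotients, jointly measurable. Convolution with the density of $\eta W$ makes $\Delta$ continuously differentiable, with
$$\Delta'(x)=\mathbb E\,J(x+\eta W)-P.$$
Moreover,
$$\|\Delta(x)\|_2\le\varepsilon_\eta:=\varepsilon+\Lambda\eta\qquad\text{for all }x\in\mathcal X.\tag{6}$$

**Step 2.** We average Jacobians at a random input. Let $\xi_1,\dots,\xi_m$ be standard normal and $t$ uniform on $[-1,1]$, independent of one another and of $(\Phi,W)$. Put
$$\tilde f:=\sum_l\sqrt{\lambda_l}\,\xi_lf_l,\qquad\tilde g:=\sum_l\sqrt{\lambda_l}\,\xi_lg_l,\qquad\tilde x:=\tfrac13\big(t1+\chi(\tilde f)\big)\in\mathcal X .$$
Let $\Xi$ be the diagonal matrix with entries $\mathbb 1\{|\tilde f(b)|<1\}$. Every $\tilde f(b)$ is standard normal, so $\mathbb E\,\Xi$ is $\kappa$ times the identity. Also, $\mathbb E\|\tilde g\|_2^2\le1$. With $J^\pm$ denoting entrywise positive and negative parts, define
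$$A^\pm:=\mathbb E\big[J^\pm(\tilde x+\eta W)\,\Xi\big].$$
Claim (1) follows from lemma A.1 and convexity of norms.

**Step 3.** For fixed $t$, the vector $\Delta(\tilde x)$ is a bounded Lipschitz function of $\xi$. Its derivative in $\xi_l$ is almost surely $\frac13\sqrt{\lambda_l}\,\Delta'(\tilde x)\Xi f_l$. Gaussian integration by parts gives
$$\mathbb E\langle\tilde g,\Delta(\tilde x)\rangle=\frac13\sum_l\lambda_l\,\mathbb E\langle g_l,\Delta'(\tilde x)\Xi f_l\rangle=\frac13\sum_l\lambda_l\langle g_l,(A^+-A^--\kappa P)f_l\rangle .$$
By (6), the left side is at most $\varepsilon_\eta$ in absolute value. This is claim (2), with $\varepsilon_\eta$ in place of $\varepsilon$.

**Step 4.** If $\Phi$ is order preserving, then $J^-=0$. If $\Lambda=1$, then $J^+1+J^-1\le1$, so $J^-1\le(1-J1)/2$. Since $P1=1$, integrating over $t$ gives
$$0\le A^-1\le-\tfrac12\,\mathbb E[\Delta'(\tilde x)1]=\tfrac34\,\mathbb E\Big[\Delta\Big(\frac{\chi(\tilde f)-1}3\Big)-\Delta\Big(\frac{\chi(\tilde f)+1}3\Big)\Big].$$
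By (6), $\|A^-1\|_2\le3\varepsilon_\eta/2$.

Finally, let $\eta\to0$ along a sequence on which the bounded matrices $A^\pm$ converge. The limits satisfy all three claims. $\square$

## Appendix B: Main Proofs

*Proof of theorem 3.1.* **Step 1: the upper bound.** Put $\delta=\varepsilon/4$, suppose that $D_\delta(P)<\infty$, and let $n=\lfloor2D_\delta(P)/\delta^2\rfloor+1$. Choose $K$ as in (1), with $\|P-K\|\le\delta$ and $m:=\nu(\mathsf Z)\le n\delta^2/2$. Testing on $f=1$ shows that $m>0$ and $\int K1\,d\pi\le2$. Draw $\zeta_1,\dots,\zeta_n$ independently from $\nu/m$ and set
$$\hat Kf(z):=\frac mn\sum_j\varphi(z,\zeta_j)f(\zeta_j).$$
For $f\in\mathbb B$, this has mean $Kf(z)$ and variance at most $(m/n)K1(z)$. Hence $(\mathbb E\|\hat Kf-Pf\|_2^2)^{1/2}\le2\delta$.

For any finite nonnegative kernel $L$ and any $f\in\mathbb B$,
$$\Big|\frac{Lf}{1\vee L1}-Lf\Big|\le(L1-1)^+\le|L1-P1|.\tag{7}$$
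The grid scheme $\hat Kf/(1\vee\hat K1)$ therefore has error at most $4\delta=\varepsilon$.

**Step 2: the lower bound on a finite partition.** Let $F$ have size $n$ and error at most $\varepsilon$. Suppose that it is either stable, in which case set $\Lambda=1$, or order preserving and $\Lambda$-Lipschitz.

By the Borel isomorphism theorem, we may regard $\mathsf Z$ as a Borel subset of $\mathcal C=\{0,1\}^{\mathbb N}$. Fix $j$. Let $\mathcal B$ be the cylinders of length $j$, and $\mathcal A$ those with positive $\pi$-measure. For $x\in[-1,1]^{\mathcal B}$, let $f_x$ be the restriction of $\sum_bx_b\mathbb 1_b$ to $\mathsf Z$, and define
$$\Phi(x)_a:=\frac1{\pi(a)}\int_aFf_x\,d\pi,\qquad P_j(a,b):=\mathbb P\{Z_1\in b\mid Z_0\in a\}.$$
Then $\Phi$ has size $n$ and is $\Lambda$-Lipschitz. It is order preserving if $F$ is. By Jensen's inequality, its error for $P_j$ is at most $\varepsilon$.

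Let $\mathcal K$ be the compact convex set of matrices $K\ge0$ with $\|K\|_*\le3n\Lambda/2$. Given any family $(\lambda_l,g_l,f_l)$ as in lemma A.2, take $K=A^+/\kappa\in\mathcal K$. Since $|A^-f_l|\le A^-1$, the lemma gives
$$\sum_l\lambda_l\langle g_l,(P_j-K)f_l\rangle\le\frac{3\varepsilon+3\varepsilon/2}{\kappa}\le7\varepsilon .$$
The tensors $\sum_l\lambda_l\,g_l\otimes f_l$ form a compact convex set. The left side is linear in this tensor and affine in $K$. By the minimax theorem, a single $K_j\in\mathcal K$ satisfies the inequality for all families. As $\{-1,1\}^{\mathcal B}$ is the set of extreme points of the cube,
$$\|(P_j-K_j)x\|_2\le7\varepsilon\qquad\text{for all }x\in[-1,1]^{\mathcal B}.\tag{8}$$

**Step 3: passage to the limit.** For clopen $A,B\subset\mathcal C$ and all sufficiently large $j$, put
$$\nu_j(B):=\sum_{b\subset B}\max_aK_j(a,b),\qquad\gamma_j(A\times B):=\sum_{a\subset A,\ b\subset B}\pi(a)K_j(a,b)\le\pi(A)\nu_j(B).$$
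There are countably many clopen sets, so all these numbers converge along one subsequence. The limits are finitely additive. Because clopen sets are compact, they extend to Borel measures $\nu$ on $\mathcal C$ and $\gamma$ on $\mathcal C^2$, with $\nu(\mathcal C)\le3n\Lambda/2$ and $\gamma\le\pi\otimes\nu$. Let $\varphi$ be a $[0,1]$-valued density of $\gamma$ with respect to $\pi\otimes\nu$, and define $K$ by (1).

By (8), for locally constant $f$ and $g$ with $|f|\le1$,
$$\Big|\int g\,(Pf-Kf)\,d\pi\Big|\le7\varepsilon\|g\|_2 .$$
Such $g$ are dense in $L_2(\pi)$, so $\|Pf-Kf\|_2\le7\varepsilon$. Any Borel $f$ with $|f|\le1$ is a $(\pi+\nu)$-almost everywhere limit of locally constant functions bounded by one. Along such a sequence, the images under $P$ converge in $L_2(\pi)$ by stationarity, and those under $K$ converge by dominated convergence. The bound therefore holds for all such $f$. Applying it to functions that vanish off $\mathsf Z$, and restricting $\nu$ to $\mathsf Z$, gives $D_{7\varepsilon}(P)\le3n\Lambda/2$. $\square$

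*Proof of theorem 3.2.* We combine theorem 3.1 with the entropy form of the weak regularity argument (Frieze and Kannan (1999), Tao (2006)).

By theorem 3.1, there is a kernel $K$ with $\|P-K\|\le7\varepsilon$, dominated by a measure $\nu$ of mass at most $2n$. By (7), $\bar K:=K/(1\vee K1)$ satisfies $\|P-\bar K\|\le14\varepsilon$. Let $Z\sim\pi$, and draw $Z'$ from $\bar K(Z,\cdot)$, sending the missing mass to an extra point $\partial$. Set $f(\partial)=0$ for all $f$. Every conditional law of $Z'$ is dominated by $\nu+\delta_\partial$, which has mass at most $3n$. Hence
$$I(Z;Z')\le\log(3n).\tag{9}$$

Start with a constant function $y$ and write $Y=y(Z)$. Suppose that some $f\in\mathbb B$ satisfies
$$\|\bar Kf-\mathbb E[\bar Kf\mid Y]\|_2>2\varepsilon .$$
Divide $[-1,1]$ into $\lceil1/\varepsilon\rceil$ intervals of length at most $2\varepsilon$. Let $\tilde Y$ record $Y$ and the interval containing $\bar Kf(Z)$. The variance of $\bar Kf(Z)$ given $\tilde Y$ is at most $\varepsilon^2$. By Pinsker's inequality and orthogonality,
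$$I(\tilde Y;Z')-I(Y;Z')\ge\tfrac12\,\mathbb E\big(\mathbb E[f(Z')\mid\tilde Y]-\mathbb E[f(Z')\mid Y]\big)^2\ge\tfrac12(4\varepsilon^2-\varepsilon^2)\ge\varepsilon^2 .$$
Replace $Y$ by $\tilde Y$ and repeat. By (9), the process stops after at most $\varepsilon^{-2}\log(3n)$ steps. Each step multiplies the number of values by at most $2/\varepsilon$, which gives the stated count. Null cells can be merged with any other cell.

At termination, since $h\mapsto h-\mathbb E[h\mid Y]$ is an orthogonal projection,
$$\|Pf-P_yf\|_2=\|Pf-\mathbb E[Pf\mid Y]\|_2\le14\varepsilon+2\varepsilon\qquad\text{for all }f\in\mathbb B.$$
If $\psi_y$ is the continuation value under $P_y$, then
$$\|\psi_y-\psi_r^*\|_2\le\|\psi_y-Q\psi_y\|_2+\|Q\psi_y-Q\psi_r^*\|_2\le16\beta\varepsilon+\beta\|\psi_y-\psi_r^*\|_2,$$
which proves the last claim. $\square$

*Proof of proposition 4.1.* Put $t=I+6\sigma/\varepsilon$ and
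$$\eta:=2\,\mathbb P\{p(Z_0,Z_1)>e^t\}+(e^t/n)^{1/2}.$$
By Chebyshev's inequality, $\eta\le\varepsilon^2/18+\varepsilon^2/16\le\varepsilon^2/8$. For $f\in\mathbb B$, define
$$\hat Pf(z):=\frac1n\sum_jp(z,\zeta_j)f(\zeta_j),\qquad m(z'):=\frac1n\sum_ip(\zeta_i^0,z').$$
Both are averages of independent terms, with means $Pf(z)$ and $1$ almost everywhere.

Split $p$ according to whether $p\le e^t$. The density $p$ integrates to one in either argument, so in each average the terms in the first part have second moment at most $e^t$. The second part contributes at most $2\,\mathbb P\{p(Z_0,Z_1)>e^t\}$ to the expected $L_1$ deviation. Therefore
$$\mathbb E\|\hat Pf-Pf\|_1\le\eta\qquad\text{and}\qquad\mathbb E\|m-1\|_1\le\eta .$$
Given $\zeta_1^0,\dots,\zeta_n^0$, a uniformly chosen node $\zeta_j$ has density $m$ with respect to $\pi$. It follows that
$$\mathbb E\|\hat Kf-\hat Pf\|_1\le\mathbb E\,\frac1n\sum_j\Big|\frac1{m(\zeta_j)}-1\Big|=\mathbb E\int_{\{m>0\}}|1-m|\,d\pi\le\eta .$$
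Thus $\mathbb E\|\hat Kf-Pf\|_1\le2\eta$, and (7) gives $\mathbb E\|Ff-Pf\|_1\le4\eta$. Since $|Ff-Pf|\le2$, the mean square error is at most $8\eta\le\varepsilon^2$. $\square$

*Proof of theorem 4.1.* The upper bound is (4). For the lower bound, let $\delta=7\varepsilon$ and put
$$q_i:=(1-\delta)p_i+\frac\delta k,\qquad q:=\prod_iq_i,\qquad\bar q(z'):=\sum_z\pi(z)q(z,z').$$
Then $q$ is a stochastic kernel and $\bar q$ is a probability. The function $u(z,z'):=\log q(z,z')-\log\bar q(z')$ satisfies $\sum_z\pi(z)e^{u(z,z')}=1$.

Expanding over the values of $(z_i',z'_{\mathrm{pa}(i)})$ writes $\log q_i$ as a sum of at most $k^{s+1}$ products. Each is an indicator in $z'$ times a function of $z$ bounded by $\log(k/\delta)$. Also, $|\log\bar q|\le d\log(k/\delta)$. Hence lemma 4.1 applies with
$$B=d\,(k^{s+1}+1)\log(k/\delta).$$
Finally, $q\ge(1-\delta)^dP$, and $\mathbb E\log\bar q(Z_1)\le\mathbb E\log\pi(Z_1)$ by Gibbs' inequality. So $\mathbb Eu(Z_0,Z_1)\ge I+d\log(1-\delta)\ge I-2\delta d$. The claim now follows from lemma 4.1. $\square$

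*Proof of theorem 5.1.* Let $U$ and $U'$ be the canonical variates of $Z_0$ and $Z_1$. They are invertible linear functions of the respective states. The pairs $(U_i,U_i')$ are independent and standard bivariate normal, with correlations $\rho_i$. With $I_i:=-\frac12\log(1-\rho_i^2)$, we have $\log p(Z_0,Z_1)=\sum_i\ell_i(U_i,U_i')$, where
$$\ell_i(x,x'):=I_i+\frac{2\rho_ixx'-\rho_i^2(x^2+x'^2)}{2(1-\rho_i^2)}=I_i+\frac{x^2}2-\frac{(x-\rho_ix')^2}{2(1-\rho_i^2)}.$$
Let $\xi_\pm=(U_i\pm U_i')/\sqrt{2(1\pm\rho_i)}$, which are independent standard normals. Then $\ell_i(U_i,U_i')=I_i+\rho_i(\xi_+^2-\xi_-^2)/2$. Hence $\sigma^2=\sum_i\rho_i^2$, and (4) gives the upper bound.

For the lower bound, let $\delta=7\varepsilon$ and $b=\sqrt{2\log(1/\delta)}\ge1$. Put $\bar U_i=b\chi(U_i'/b)$ and $u=\sum_i\ell_i(U_i,\bar U_i)$. For each $x'$, the function $e^{\ell_i(\cdot,x')}$ is the density of $N(\rho_ix',1-\rho_i^2)$ with respect to $N(0,1)$. Thus $\int e^{u(z,z')}\pi(dz)=1$.

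The standard normal density at $b+x$ is at most $e^{-b^2/2}$ times its value at $x\ge0$. So $\mathbb E(U_i'-\bar U_i)^2\le\delta$. Since $U_i-\rho_iU_i'$ is independent of $U_i'$, the second expression for $\ell_i$ gives
$$\mathbb Eu=I-\sum_i\frac{\rho_i^2\,\mathbb E(U_i'-\bar U_i)^2}{2(1-\rho_i^2)}\ge I-\frac{\delta S}2 .$$
The first expression, together with $I_i\le\rho_i^2/(2(1-\rho_i^2))$ and $\|U_i^2\|_2=\sqrt3$, shows that lemma 4.1 applies with
$$B=\tfrac12(1+2b+\sqrt3+b^2)\,S\le6S\log(1/\delta).$$
This proves the lower bound. The last assertion follows from proposition 2.1, since then $S=O(d)$ and $\sigma\le\sqrt d$. $\square$

*Proof of lemma 5.1.* Call $h$ $L$-Lipschitz if changing one coordinate changes $h$ by at most $L$. By coordinatewise coupling, $Ph$ is then $\alpha L$-Lipschitz. The Efron–Stein inequality gives $\operatorname{Var}(h(Z_1)\mid Z_0)\le dL^2$. Thus $\operatorname{Var}_\pi h\le dL^2+\operatorname{Var}_\pi Ph$, and iteration yields
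$$\operatorname{Var}_\pi h\le dL^2/(1-\alpha^2).$$

Each function $\log P(z,\cdot)$ is $b$-Lipschitz. So is $\log\pi$, because $\pi$ is a mixture of the rows of $P$. Hence $\sigma_0^2\le db^2/(1-\alpha^2)$.

On distributions bounded below by $e^{-b}$, entropy is $b$-Lipschitz in total variation. So $z\mapsto\mathbb E[\log P(Z_0,Z_1)\mid Z_0=z]$ is $\alpha b$-Lipschitz, and
$$\operatorname{Var}\log P(Z_0,Z_1)\le db^2+\frac{d\alpha^2b^2}{1-\alpha^2}=\frac{db^2}{1-\alpha^2}.$$
Since $\log p(z,z')=\log P(z,z')-\log\pi(z')$, the bound on $\sigma$ follows. $\square$

*Proof of proposition 5.1.* Apply lemma A.2 with $\mathcal A=\mathcal B=\mathsf Z$, $g_i(z)=f_i(z)=z_i$, $\lambda_i=1/d$ and $\varepsilon=\rho/9$. The set $\mathcal X$ consists of the payoffs (5). With $A=A^+-A^-$, we obtain
$$\sum_{z,z'}\pi(z)A(z,z')\frac{z\cdot z'}d\ge\kappa\rho-\frac\rho3\ge\frac\rho3 .$$
Let $\tau=\rho/(6\Lambda)$. By the bound on row sums, pairs with $|z\cdot z'|\le\tau d$ contribute at most $\tau\Lambda=\rho/6$. By Hoeffding's inequality, the others contribute at most
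$$\|A\|_*\max_{z'}\pi\{z:|z\cdot z'|>\tau d\}\le2n\Lambda e^{-\tau^2d/2}.$$
Rearranging proves (1).

For (2), the monomials $\prod_{i\in E}z_i$ form an orthonormal basis of eigenfunctions of $P$, with eigenvalues $\rho^{|E|}$. Let $j=\lfloor\log(1/\varepsilon)/\log(1/\rho)\rfloor$. Retaining the terms of $Pf$ with $|E|\le j$ uses at most $(d+1)^j$ coefficients and gives error at most $\rho^{j+1}\le\varepsilon$. $\square$

## References

BECK, C., A. JENTZEN, K. KLEINBERG, AND T. KRUSE (2023): "Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems," arXiv:2303.03390.

BELOMESTNY, D. (2026): "When does noise make optimal planning easier?" arXiv:2612.32437.

BELOMESTNY, D., M. KALEDIN, AND J. SCHOENMAKERS (2020): "Semitractability of optimal stopping problems via a weighted stochastic mesh algorithm," *Mathematical Finance*, 30, 1591–1616.

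BRAY, R. L. (2022): "A comment on 'Using randomization to break the curse of dimensionality'," *Econometrica*, 90, 1915–1929.

BROADIE, M. AND P. GLASSERMAN (2004): "A stochastic mesh method for pricing high-dimensional American options," *Journal of Computational Finance*, 7, 35–72.

CHATTERJEE, S. AND P. DIACONIS (2018): "The sample size required in importance sampling," *Annals of Applied Probability*, 28, 1099–1135.

CHEN, Y. AND D. A. GOLDBERG (2026): "Polynomial-time algorithm for optimal stopping with fixed accuracy," *Stochastic Systems*, doi:10.1287/stsy.2024.0075.

CHOW, C.-S. AND J. N. TSITSIKLIS (1989): "The complexity of dynamic programming," *Journal of Complexity*, 5, 466–488.

COHEN, A., R. DEVORE, G. PETROVA, AND P. WOJTASZCZYK (2022): "Optimal stable nonlinear approximation," *Foundations of Computational Mathematics*, 22, 607–648.

DIXIT, A. K. AND R. S. PINDYCK (1994): *Investment Under Uncertainty*, Princeton University Press.

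FIGIEL, T., W. B. JOHNSON, AND G. SCHECHTMAN (1988): "Factorizations of natural embeddings of $\ell_p^n$ into $L_r$, I," *Studia Mathematica*, 89, 79–103.

FRIEZE, A. AND R. KANNAN (1999): "Quick approximation to matrices and applications," *Combinatorica*, 19, 175–220.

GILADI, O., A. NAOR, AND G. SCHECHTMAN (2012): "Bourgain's discretization theorem," *Annales de la Faculté des Sciences de Toulouse*, 21, 817–837.

GORDON, G. J. (1995): "Stable function approximation in dynamic programming," *Proceedings of the Twelfth International Conference on Machine Learning*, 261–268.

HAN, T. S. AND S. VERDÚ (1993): "Approximation theory of output statistics," *IEEE Transactions on Information Theory*, 39, 752–772.

ISSA, I., A. B. WAGNER, AND S. KAMATH (2020): "An operational approach to information leakage," *IEEE Transactions on Information Theory*, 66, 1625–1657.

JOHNSON, W. B., B. MAUREY, AND G. SCHECHTMAN (2009): "Non-linear factorization of linear operators," *Bulletin of the London Mathematical Society*, 41, 663–668.

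JOVANOVIC, B. (1982): "Selection and the evolution of industry," *Econometrica*, 50, 649–670.

MA, Q. AND J. STACHURSKI (2017): "Continuation value methods for sequential decisions: Optimality and efficiency," working paper, Australian National University.

——— (2021): "Dynamic programming deconstructed: Transformations of the Bellman equation and computational efficiency," *Operations Research*, 69, 1591–1607.

MCCALL, J. J. (1970): "Economics of information and job search," *The Quarterly Journal of Economics*, 84, 113–126.

PISIER, G. (2012): "Grothendieck's theorem, past and present," *Bulletin of the American Mathematical Society*, 49, 237–323.

RUST, J. (1997): "Using randomization to break the curse of dimensionality," *Econometrica*, 65, 487–516.

STACHURSKI, J. (2008): "Continuous state dynamic programming via nonexpansive approximation," *Computational Economics*, 31, 141–160.

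TAO, T. (2006): "Szemerédi's regularity lemma revisited," *Contributions to Discrete Mathematics*, 1, 8–28.

TSITSIKLIS, J. N. AND B. VAN ROY (1999): "Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives," *IEEE Transactions on Automatic Control*, 44, 1840–1851.
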